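# Gap to Capacity of Fault Message Passing Decoders on Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much rate is lost when every message of an iterative decoder crosses a noisy wire. The setting is that of density evolution: extrinsic nodes without memory, independent transient faults on the messages, and Tanner graphs of large girth. The graph, the punctured nodes and the time-varying node operations are otherwise arbitrary. Let $\beta$ be the least error probability for sending one of three symbols over a single wire. On the binary erasure channel, for small $\beta$ and bit error probability at most $\beta^2$, the optimal rate loss is of order at least $\beta$ and at most $\beta\ln^3(1/\beta)$. On the binary-input Gaussian channel, the mean squared error for sending one real number plays the same role. If messages are stored in flip-flops with a fixed fault probability $0<\alpha<1/2$, it follows that $(3+o(1))\ln(1/\delta)/\ln\frac1{4\alpha(1-\alpha)}$ flip-flops per message are necessary and sufficient for rate loss and bit error probability at most $\delta$ on the erasure channel.

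## I. Introduction

Smaller devices and lower supply voltages make the storage elements of a chip less dependable. Error correcting codes are the usual remedy, but the decoder is built from the same elements as the circuit it protects. Following Mori and Wadayama [1], we call such a decoder a *fault decoder*. Its designer needs to know which rates are still attainable, and how much protection each internal message requires.

In 2011, Varshney [2] extended density evolution (DE) to decoders with noisy wires, and noted that information-theoretic limits for such decoders were unknown. Later studies treated particular ensembles and decoders, for example [3], [4]. Mori and Wadayama [1] examined erasure belief propagation (BP) with messages held in unreliable flip-flops. They found numerically that faults lower the threshold and that longer message codes recover part of the loss.

For polar codes, Hassani and Urbanke [5] analyzed three-level decoding and showed that $O(\log(1/\delta))$ reliable bits per message suffice for a gap $\delta$. Balatsoukas-Stimming and Burg [6] treated faults that appear as erasures, with the partial sums assumed fault-free. On the converse side, Jain et al. [7] showed that noisy message passing fails near the reconstruction threshold on trees. Liu, Ma and Tafazolli [8] gave cut-set bounds in terms of a total budget of unreliable components.

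Our goal is to find the best rate over all codes and all node operations in the DE setting. To our knowledge, bounds matching up to logarithmic factors were not known. The optimization matters: with two flip-flops per message, the optimal gap is $\alpha^{1+o(1)}$, whereas the decoder of [1] has gap at least $\alpha^{1/2+o(1)}$ on every standard irregular LDPC ensemble.

The construction combines Arıkan's transform [9] with Taylor's self-refreshing memory [10]. The converses use the area theorem [11] and comparison with erasure channels, in the spirit of [12], [13].

## II. Fault message passing decoder

This section fixes the model and states the main results.

### A. Fault model

A *wire* $K$ is a discrete memoryless channel with finite input alphabet $\mathcal A$ and finite output alphabet. The main example is a register of $n$ flip-flops, each inverted independently with probability $\alpha$.

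A code is given by a Tanner graph and a set $\mathcal T$ of $N$ transmitted variable nodes. The other variable nodes are punctured. We use a uniformly random coset, as in [14]. Thus the bits $X_v$ are independent and uniform, and each check $a$ knows the parity $S_a$ of its neighbors. Each $v\in\mathcal T$ observes a channel output $Y_v$. The rate is
$$R=H(X_{\mathcal T}\mid S)/N .$$

Decoding takes $T$ iterations, and iteration $t$ has two halves.

1. Each variable $v$ sends each neighbor $a$ a symbol of $\mathcal A$. It is computed from $Y_v$, if present, and the symbols received from the other neighbors in iteration $t-1$.
2. Each check $a$ sends each neighbor $v$ a symbol computed from $S_a$ and the symbols just received from the other neighbors.

Every symbol passes through an independent copy of $K$. Finally, $v$ computes a bit $\hat X_v$ from $Y_v$ and the symbols received in iteration $T$. All these maps are computed exactly. They may depend on the edge, on $t$, and on fresh private randomness.

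We require girth greater than $4T$, so that every decision is computed on a tree. A code with such a decoder is called a *system*. Its bit error probability is
$$P_b=N^{-1}\sum_{v\in\mathcal T}\Pr[\hat X_v\ne X_v].$$

A symmetric decoder in the sense of [2] works on any coset with unchanged error probability, by negating the outputs of checks with $S_a=1$. Such decoders are therefore included.

### B. Gap to capacity

Let $\beta(K)$ be the least maximal error probability of a three-word code for one use of $K$, with randomized decoding allowed. Let
$$\mu(K)=\inf_{f,g}\ \mathbb E\,(U-g(O))^2,$$
where $U$ is uniform on $[0,1]$ and $O$ is the output of $K$ for the input $f(U)$. We write $h_2$ for the binary entropy function.

**Theorem 1.** *Consider the binary erasure channel (BEC) with erasure probability $0<\epsilon<1$, and any wire $K$.*

*(a) Every system satisfies*
$$R\le 1-\epsilon-\frac{\epsilon(1-\epsilon)^2}{16}\,\beta(K)+\frac{4P_b}{\epsilon}.$$

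*(b) There are absolute constants $c,\theta_0>0$ with the following property. If $0<\theta\le\theta_0$ and $\beta(K)\le\theta$, there are arbitrarily long systems with*
$$P_b\le\theta^2,\qquad R\ge1-\epsilon-c\,\theta\ln^3(1/\theta).$$

**Theorem 2.** *Consider a binary-input Gaussian channel of capacity $C$, and any wire $K$. There are constants $c_1,c_2,c_3,\theta_0>0$, depending only on the channel, such that the following hold.*

*(a) Every system satisfies $R\le C-c_1\mu(K)+c_2h_2(P_b)$.*

*(b) If $0<\theta\le\theta_0$ and $\mu(K)\le\theta$, there are arbitrarily long systems with $P_b\le\theta^2$ and $R\ge C-c_3\theta\ln^4(1/\theta)$.*

For small $\theta=\beta(K)$ or $\theta=\mu(K)$, the $P_b$ term in (a) is negligible when $P_b\le\theta^2$. The two parts then agree up to the logarithmic factor.

## III. Upper bound on the rate

In this section we prove Theorem 1(a). The difficulty is that a node may choose, from its other inputs, which two channel outputs to leave poorly separated on the wire. We show that this freedom cannot remove the loss while the node is still uncertain about its bit.

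### A. Density evolution inequalities

For an observation $Z$ of $X_v$, put
$$m=\mathbb E[(-1)^{X_v}\mid Z],\qquad \operatorname{mmse}(Z)=\mathbb E[1-m^2].$$
To each message we attach all received symbols, parities and private randomness in its computation tree, including the received version of the message itself. The channel outputs are not included. Let $x^t_{va}$ and $y^t_{av}$ be the mmse of $X_v$ given these observations, for the messages $v\to a$ and $a\to v$ in iteration $t$. Put $y^0_{av}=1$.

At a check node, $m=(-1)^{S_a}\prod_{u\ne v}m_u$ with independent factors. Hence $m$ has a symmetric distribution, and
$$y^t_{av}=1-\prod_{u\ne v}(1-x^t_{ua}).\tag{1}$$

At a variable node, the incoming observations are independent given $X_v$. Two such observations have joint density $1+m_1m_2$ relative to the product of their marginals, and joint posterior mean $(m_1+m_2)/(1+m_1m_2)$. Their joint mmse is therefore the expectation, under the product measure, of
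$$\frac{(1-m_1^2)(1-m_2^2)}{1+m_1m_2},$$
with $0/0=0$. If $m_2$ is symmetric, averaging over its sign replaces the denominator by $1-m_1^2m_2^2\le1$.

Let $Z$ collect the observations entering $v$ in iteration $t$ from the checks other than $a$, together with the private randomness of the outgoing map. By induction on the number of inputs,
$$\xi:=\operatorname{mmse}(Z)\ge\prod_{b\ne a}y^t_{bv}.\tag{2}$$
If $v$ is punctured, then $x^{t+1}_{va}=\xi$.

**Lemma 3.** *If $v$ is transmitted, then $x^{t+1}_{va}\ge\epsilon\xi+\kappa\xi^2$, where $\kappa=\epsilon(1-\epsilon)^2\beta(K)/8$.*

*Proof.* Let $O$ be the received message and $M=\mathbb E[(-1)^{X_v}\mid Z,Y_v]$. Since $\operatorname{mmse}(Z,Y_v)=\epsilon\xi$, orthogonality gives
$$x^{t+1}_{va}=\epsilon\xi+\mathbb E\operatorname{Var}(M\mid Z,O).$$
Fix $Z$, with posterior mean $m$. For $Y_v=0,1,e$, the values of $M$ are $M_0=1$, $M_1=-1$, $M_e=m$. Their probabilities are
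$$p_0=\tfrac12(1-\epsilon)(1+m),\qquad p_1=\tfrac12(1-\epsilon)(1-m),\qquad p_e=\epsilon .$$

Given $Z$, the node map is a three-word code, with output laws $K_0,K_1,K_e$. Put $\omega_{ij}=\sum_o\min\{K_i(o),K_j(o)\}$. Maximum likelihood decoding fails on word $i$ with probability at most $\sum_{j\ne i}\omega_{ij}$. Thus some pair has $\omega_{ij}\ge\beta(K)/2$.

For every real $z$,
$$p_i(M_i-z)^2+p_j(M_j-z)^2\ge p_ip_j(M_i-M_j)^2 .$$
The right side equals $(1-\epsilon)^2(1-m^2)$ for the pair $\{0,1\}$, and $\frac12\epsilon(1-\epsilon)(1-m^2)(1\mp m)$ for the other two pairs. In each case it is at least $\frac14\epsilon(1-\epsilon)^2(1-m^2)^2$.

Take $z=\mathbb E[M\mid Z,O=o]$, multiply by $\min\{K_i(o),K_j(o)\}$ and sum over $o$. This gives
$$\mathbb E[\operatorname{Var}(M\mid Z,O)\mid Z]\ge\kappa(1-m^2)^2 .$$
Jensen's inequality completes the proof. ∎

### B. Area argument

Define a comparison recursion by $\bar y^0_{av}=1$ and
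$$g_v^t=\prod_b\bar y^t_{bv},\qquad \bar x^{t+1}_{va}=\epsilon_v^t\prod_{b\ne a}\bar y^t_{bv},\qquad \bar y^{t+1}_{av}=1-\prod_{u\ne v}(1-\bar x^{t+1}_{ua}).$$
Here $\epsilon^t_v=\epsilon+\kappa g_v^t\le1$ for transmitted nodes, and $\epsilon_v^t=1$ for punctured nodes. By (1), (2) and Lemma 3, we have $x\ge\bar x$ and $y\ge\bar y$ on every edge at every time. All quantities in the comparison recursion are nonincreasing in $t$.

This recursion is fault-free erasure DE on a channel that improves with time. For a vector $\mathbf e$ of erasure probabilities, let $Y(\mathbf e)$ be the corresponding channel output. Suppose $t<T$ and $\mathbf e\le\boldsymbol\epsilon^t$. Then $t+1$ iterations of ordinary BP recover $X_v$ from the other outputs with probability at least $1-g_v^{t+1}$. Hence
$$H(X_v\mid S,Y_{\sim v}(\mathbf e))\le g_v^{t+1}.\tag{3}$$

Put $F(\mathbf e)=H(X_{\mathcal T}\mid S,Y(\mathbf e))$. By the chain rule, the left side of (3) equals $\partial F/\partial e_v$. Integrating along the segments from $\boldsymbol\epsilon^{t+1}$ to $\boldsymbol\epsilon^t$ gives
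$$F(\boldsymbol\epsilon^0)-F(\boldsymbol\epsilon^T)\le\kappa\sum_{v\in\mathcal T}\sum_{t<T}g_v^{t+1}(g_v^t-g_v^{t+1})\le\frac{\kappa N}2 .$$

At the start, every transmitted bit has erasure probability $\epsilon+\kappa$, so
$$F(\boldsymbol\epsilon^0)\ge NR-N(1-\epsilon-\kappa).$$
At the end, (3) gives $F(\boldsymbol\epsilon^T)\le\sum_{v\in\mathcal T}g_v^T$.

By the argument for (2), the mmse of $X_v$ given $Y_v$ and all its final observations is at least $\epsilon g_v^T$. It is also at most $4\Pr[\hat X_v\ne X_v]$. Hence $F(\boldsymbol\epsilon^T)\le4NP_b/\epsilon$. Together these bounds give
$$R\le1-\epsilon-\kappa/2+4P_b/\epsilon,$$
which is Theorem 1(a). ∎

## IV. Code construction

We next build the systems used for both channels, and prove Theorem 1(b). Fix a code for sending $\{0,1,e\}$ over the wire with maximal error probability at most $q$, where $q>0$ is small. For a depth $k\ge1$, put
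$$L=\ln(1/q),\qquad d=\lceil 8(k+3L)\rceil+1 .$$

A check node combines ternary inputs by adding them to $S_a$ modulo 2, and returns $e$ if any of them is $e$. A majority vote ignores erasures and returns $e$ on a tie. An estimate is *incorrect* if it is wrong or erased.

### A. Tanner graph

For each word $s$ over $\{-,+\}$ of length $|s|\le k$, take a class $V_s$ of $2^{-|s|}N$ variable nodes. Only $V_\emptyset$ is transmitted. Fix a set $\mathcal G\subseteq\{-,+\}^k$ and positive integers $D_s$. There are three kinds of checks.

- **Transform checks.** For $|s|<k$, divide $V_s$ into pairs $(v,v')$. Give each pair its own nodes $u^-\in V_{s-}$ and $u^+\in V_{s+}$, and two checks $a=\{v,v',u^-\}$ and $b=\{v',u^+\}$.
- **Freezing checks.** If $|s|=k$ and $s\notin\mathcal G$, attach a check of degree one to each node of $V_s$.
- **Memory checks.** For each $s$, take $d$ partitions of $V_s$ into blocks of size $D_s$, and make each block a check.

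Choose $N$ so that all these divisions are possible. Then pass to a finite cover of girth greater than $4T$, where $T=O(2^k)$ is the length of the schedule below. Every finite graph has finite covers of arbitrarily large girth and size.

The punctured bits are determined by $X_{\mathcal T}$ and $S$. Thus $NR=H(X\mid S)$ is at least the number of variables minus the number of checks, which gives
$$R\ge2^{-k}|\mathcal G|-d\sum_{|s|\le k}\frac{2^{-|s|}}{D_s}.\tag{4}$$

### B. Decoding schedule

To *load* $V_s$, each of its nodes sends a raw estimate of its bit to its memory checks. In every later iteration, it sends each memory check the majority of the messages from its other $d-1$ memory checks. Its *stored estimate* is the majority of all $d$ messages.

The *forward value* of $v\in V_\emptyset$ is $Y_v$. The following procedure $\mathrm{Dec}(s)$ runs while the forward values of $V_s$ are recomputed in every iteration.

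If $|s|=k$, load $V_s$. The raw estimate is a hard decision on the forward value if $s\in\mathcal G$, and the message of the freezing check otherwise.

If $|s|<k$, perform three steps for all pairs in parallel.

1. The nodes $v,v'$ keep sending their forward values to $a$, which combines them into the forward value of $u^-$. Run $\mathrm{Dec}(s-)$.
2. The node $u^-$ keeps sending its stored estimate to $a$, and $v$ keeps sending its forward value. The check $a$ combines them for $v'$. The node $v'$ combines the result with its own forward value and sends it through $b$. This is the forward value of $u^+$. Run $\mathrm{Dec}(s+)$.
3. The nodes $u^-,u^+$ keep sending their stored estimates to $a,b$. The message from $b$ is the raw estimate of $v'$, which relays it to $a$. The message from $a$ to $v$ is the raw estimate of $v$. Load $V_s$.

In each step we wait three iterations before the recursive call or the load, so that the messages have propagated. Unused edges carry $e$. All operations are extrinsic and use no memory in the nodes. The decoder runs $\mathrm{Dec}(\emptyset)$ and outputs the stored estimates of $V_\emptyset$, replacing $e$ by $0$.

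The rules for sending and combining forward values do not depend on time, and will be chosen for each channel. The *ideal* forward value is obtained by replacing every stored estimate used in step 2 by the true bit, while keeping all wire noise. For $s\in\mathcal G$, let $\pi_s$ be the probability that the hard decision on the ideal forward value is incorrect.

**Lemma 4.** *The degrees $D_s$ can be chosen so that $P_b\le q^3$ and*
$$R\ge2^{-k}|\mathcal G|-8d\Big(2^{-k}\sum_{s\in\mathcal G}\pi_s+8(k+1)q\Big).$$

*Proof.* Put $p_s=\pi_s+q$ for $s\in\mathcal G$, and $p_s=6q$ for all other words. Take
$$D_s=\max\Big\{1,\Big\lfloor\frac1{4(p_s+2q)}\Big\rfloor\Big\}.$$
Then $1/D_s\le8(p_s+2q)$, so the rate bound follows from (4).

We prove two claims by induction on the order of loading. Each raw estimate in $V_s$ is incorrect with probability at most $p_s$. At each time after loading, each stored estimate is incorrect with probability at most $\nu=e^{-k}q^3$.

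A forward value uses fewer than $2^k$ stored estimates from earlier classes. It therefore differs from the ideal value with probability at most $2^k\nu\le q$. A raw estimate in step 3 uses at most two stored estimates and five wires, and a frozen one uses one wire. This proves the first claim.

For the second claim, condition on $X_v$. The messages from the memory checks to $v$ are then independent, because the computation graph is a tree. The other inputs of these checks are independent of $X_v$. Suppose each such input is sent incorrectly with probability at most $\max\{p_s,\nu\}=p_s$. Then each message received by $v$ is incorrect with probability at most
$$(D_s-1)(p_s+q)+q\le1/4 .$$
By Hoeffding's inequality, a majority of $d-1$ or $d$ such messages is incorrect with probability at most $e^{-(d-1)/8}\le\nu$. Induction on time proves the second claim. ∎

### C. Polarization under faults

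We now take the BEC and assume $\beta(K)\le\theta$.

First we make the ternary channel symmetric. Let $Q$ be the transition matrix of an optimal three-word code. In the maximum row-sum norm, $\|Q-I\|\le2\theta$, so $\|Q^{-1}-I\|\le4\theta$. Let $Q_0$ be the stochastic matrix whose off-diagonal entries all equal $4\theta$. The matrix $Q^{-1}Q_0$ has row sums one, and its entries are within $4\theta$ of those of $Q_0$. It is therefore stochastic for $\theta\le1/12$. Applying it at the receiving node gives the channel $Q_0$, with $q=8\theta$. This step is unnecessary if $Q$ is already invariant under exchanging $0$ and $1$, as in [1].

Forward values are ternary. Checks combine them by addition, and $v'$ combines them by majority. By symmetry, whether a message is right, wrong or erased is independent of $X$.

Let $(r,w,x)$ be these three probabilities for the ideal forward value of a class. The two forward values entering a step are independent. Without further faults, the two child classes would have, as in [5],
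$$w^-=2rw,\quad x^-=2x-x^2,\qquad w^+=w^2+2wx,\quad x^+=x^2+2rw .\tag{5}$$
Each step uses at most five wires, so the actual values are within $5q$ of (5).

Choose $s\in\{-,+\}^k$ uniformly, and let $w_j,x_j$ belong to its prefix of length $j$. Since $(w^-+w^+)/2\le w$, wrong messages are not amplified on average, and
$$\mathbb Ew_j\le5jq .$$

Let $z_0=\epsilon$, and let $z_j$ follow the maps $2z-z^2$ and $z^2$ along the same word. Both maps are increasing, and their average is the identity. They therefore preserve the distance between two points on average. It follows that
$$\mathbb E|x_{j+1}-z_{j+1}|\le\mathbb E|x_j-z_j|+\mathbb Ew_j+5q,$$
and hence
$$\mathbb E\big[w_k+|x_k-z_k|\big]\le10k^2q .\tag{6}$$

One step multiplies $\sqrt{z(1-z)}$ on average by
$$\tfrac12\Big(\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}\Big)\le\frac{\sqrt3}2,$$
by the Cauchy–Schwarz inequality. For $k=\lceil7L\rceil$, we obtain $\mathbb E\min\{z_k,1-z_k\}\le q$.

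Let $\mathcal G$ consist of the words with $z_k\le1/2$. From $\mathbb Ez_k=\epsilon$ and (6),
$$2^{-k}|\mathcal G|\ge1-\epsilon-q,\qquad 2^{-k}\sum_{s\in\mathcal G}\pi_s\le(10k^2+1)q .$$
Since $d=O(L)$, Lemma 4 gives $R\ge1-\epsilon-O(qL^3)$, and $P_b\le q^3\le\theta^2$ for small $\theta$. This proves Theorem 1(b). ∎

The graph has $O(L^2)$ edges per transmitted bit, and the number of iterations is polynomial in $1/\theta$.

## V. Message encoding

We now apply Theorem 1 to flip-flops. For the BEC, define the optimal gap
$$\Delta(K)=\inf_{\text{systems}}\max\{1-\epsilon-R,\ P_b\}.$$
For small $\beta=\beta(K)>0$, Theorem 1 gives
$$\frac{\epsilon^2(1-\epsilon)^2}{80}\,\beta\le\Delta(K)\le O\big(\beta\ln^3(1/\beta)\big).\tag{7}$$

### A. Optimal message code length

Let $K_n$ be a register of $n$ flip-flops with fault probability $\alpha$, and put $\zeta=4\alpha(1-\alpha)$.

**Corollary 5.** *Fix $0<\epsilon<1$ and $0<\alpha<1/2$. Then*
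$$\ln\frac1{\Delta(K_n)}=\frac n3\ln\frac1\zeta+O(\ln n).$$
*Consequently, the least $n$ with $\Delta(K_n)\le\delta$ is*
$$\frac{3\ln(1/\delta)}{\ln(1/\zeta)}+O(\ln\ln(1/\delta)).$$

*Proof.* Put $j=\lfloor n/3\rfloor$. Three words with disjoint supports of size $j$ have pairwise distance $2j$. The Bhattacharyya bound gives $\beta(K_n)\le2\zeta^j$.

Conversely, the pairwise distances of any three words sum to at most $2n$. Two of the words are thus within distance $2l$, where $l=\lceil n/3\rceil$. The overlap $\omega$ of two output laws is nonincreasing in the distance, so for this pair
$$\omega\ge\binom{2l}{l}(\alpha(1-\alpha))^l\ge\frac{\zeta^l}{2l+1}.$$
One of the two words has error probability at least $\omega/2$. Now apply (7). ∎

The message code of [1] consists of $0^n$, $1^n$ and $0^{n/2}1^{n/2}$, and has minimum distance $n/2$. If the wire inputs are restricted to these words, the same proof gives $n/4$ in place of $n/3$. That code therefore needs asymptotically one third more flip-flops per message, even with the best graph and decoding function.

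### B. Comparison with irregular LDPC ensembles

For two flip-flops we have $\alpha\le\beta(K_2)\le2\alpha$. The lower bound holds because two of any three words are within distance one. The upper bound follows from the code $00,11,01$ of [1], with $10$ also read as $e$. Hence $\Delta(K_2)=\alpha^{1+o(1)}$ as $\alpha\to0$.

The decoder of [1] uses this code on every message and on every reading of a channel output. It runs erasure BP with the flooding schedule, and a variable node returns $e$ on contradicting inputs. No degree distribution brings this decoder near the optimum.

**Proposition 6.** *Fix $0<\epsilon<1$. There is $c_\epsilon>0$ such that the following holds for all small $\alpha$. For every unpunctured ensemble with edge degree distributions $(\lambda,\rho)$ and design rate $R$, and any number of iterations, the DE error probability of the decoder of [1] satisfies*
$$\max\{1-\epsilon-R,\ P_b\}\ge c_\epsilon\frac{\sqrt\alpha}{\ln(1/\alpha)} .$$

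*Proof.* Call the left side $\delta$. We may assume that $\delta$ is small in terms of $\epsilon$, and that the zero word is sent.

The *bias* of a message law $p$ is $p(0)-p(1)$. A wire multiplies the bias by $1-2\alpha$, and the check nodes apply $\rho$ to it. Suppose a check message has law $p$ before the wire, and has bias $1-y$ and error probability $w$ after it. For $\alpha\le1/3$,
$$w=\alpha^2p(0)+(1-\alpha)^2p(1)+\alpha(1-\alpha)p(e)\ge\alpha y/2 .$$

If $r$ is the law of a channel reading, the outgoing variable message has bias
$$(r(0)-r(1))\,\lambda(1-w)+(1-r(0))\,[\lambda(1-w)-\lambda(y-w)] .$$
In particular, all biases are nonnegative by induction. The first coefficient is at most $1-\epsilon$, and the two coefficients sum to at most one. The bracket is at most $\lambda(1-w)$ and, by convexity, at most $1-\lambda(y)$. Hence the bias is at most $1-f(y)$, where
$$f(y)=\epsilon\lambda(y)+g(y),\qquad g(y)=(1-\epsilon)\big(1-\lambda(1-\alpha y/2)\big).$$

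Let $y_*$ be the limit of the increasing map $y\mapsto1-\rho(1-f(y))$ iterated from $1$. Then DE keeps $y\ge y_*$, and
$$1-\rho(1-f(y))\le y\qquad(y_*<y\le1).\tag{8}$$
Put $A=\int_0^1\lambda$, and let $\Lambda(y)=A^{-1}\int_0^y\lambda$ be the node degree distribution. The bias bound for the final decision gives $\epsilon\Lambda(y_*)\le2P_b\le2\delta$.

The region $\{(x,y)\in[0,1]^2:y\ge1-\rho(1-x)\}$ has area $(1-R)A\le(\epsilon+\delta)A$. By (8), it contains $\{y>y_*,\ x\le f(y)\}$. The subset $\{y>y_*,\ x\le\epsilon\lambda(y)\}$ already has area at least $(\epsilon-2\delta)A$. Therefore
$$\int_{y_*}^1g\le3\delta A,\qquad\int_0^{1-\epsilon}\rho\le3\delta .\tag{9}$$
Since $1-y_*\ge A(1-\Lambda(y_*))\ge A/2$, the first inequality gives $g(1/2)\le6\delta$.

Put $\tau=1/\ln(1/\delta)$ and $t=\rho(1-\epsilon+\tau)$. The second inequality in (9) gives $\rho(1-\epsilon-\tau)\le3\delta/\tau$. Write $1-\epsilon+\tau=(1-\epsilon-\tau)^\gamma$, so that $\gamma=1-O(\tau)$. Jensen's inequality $\rho(z^\gamma)\le\rho(z)^\gamma$ then yields $t=O(\delta/\tau)$.

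We claim that $1-\lambda(1-t)\ge\tau$. If $1-t>y_*$, then (8) gives $f(1-t)\le\epsilon-\tau$, which suffices. Otherwise $y_*\ge1/2$, and Chebyshev's sum inequality gives
$$\lambda(1-t)\le\lambda(y_*)\le\Lambda(y_*)/y_*\le4\delta/\epsilon,$$
which also suffices.

By concavity of $z\mapsto1-\lambda(1-z)$,
$$6\delta\ge g(1/2)\ge(1-\epsilon)\,\tau\min\{1,\alpha/(4t)\}.$$
For small $\delta$, the minimum cannot be $1$. Thus $\alpha=O(\delta^2\ln^2(1/\delta))$, which proves the proposition. ∎

## VI. Gaussian channel

This section proves Theorem 2. Let $W_0,W_1$ be the two output densities of the channel.

### A. Upper bound on the rate

For an input prior $p$, put
$$W_p=(1-p)W_0+pW_1,\qquad \ell_p=(W_1-W_0)/W_p .$$
The mutual information $I(p)$, in nats, satisfies $-I''(p)=J(p):=\mathbb E\,\ell_p(Y)^2$. This is bounded uniformly in $p$ by $\int(W_1-W_0)^2(1/W_0+1/W_1)<\infty$.

Let $O$ be the wire output for an arbitrary input $f(Y)$, and define $I_f,J_f$ for the channel from $X$ to $O$. Its score function is $\mathbb E[\ell_p(Y)\mid O]$, so
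$$J(p)-J_f(p)=\mathbb E\operatorname{Var}(\ell_p(Y)\mid O).$$

On the interval $[0,1]$, both $W_p$ and $|\ell_p'|$ are bounded below by positive constants independent of $p$. An estimate of $\ell_p(Y)$ can be clipped to $\ell_p([0,1])$ and inverted to estimate $Y$ on that interval. Thus $J-J_f$ is at least a positive constant times $\mu(K)$. Consequently $J_f\le(1-\kappa)J$ for every $f$ and $p$, where $\kappa$ now denotes a positive constant times $\mu(K)$.

It follows that $(1-\kappa)I(p)-I_f(p)$ is concave. As in [15], Jensen's inequality gives, for every Markov chain $B-X-Y-O$,
$$I(B;O)\le(1-\kappa)I(B;Y)=I(B;\tilde Y).\tag{10}$$
Here $\tilde Y$ is a fresh channel output, erased with probability $\kappa$.

Fix $v\in\mathcal T$. List the other transmitted nodes in its computation tree as $u_1,\dots,u_m$, with descendants first. Let $O_j$ be the symbol received from $u_j$ by its parent. Represent each use of a wire as a function of its input and an independent seed. Let $\Omega$ consist of $S$, $Y_v$, all private randomness, and the seeds of all wires in the tree except those producing the $O_j$.

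The map applied to $Y_{u_j}$ is determined by $(\Omega,O_{<j})$. Applying (10) conditionally on $(\Omega,O_{<j},\tilde Y_{>j})$ gives
$$H(X_v\mid\Omega,O_{\le j},\tilde Y_{>j})\ge H(X_v\mid\Omega,O_{<j},\tilde Y_{\ge j}).$$
The decision $\hat X_v$ is a function of $(\Omega,O_{\le m})$. Chaining these inequalities and using Fano's inequality, we obtain
$$h_2(\Pr[\hat X_v\ne X_v])\ge H(X_v\mid S,Y_v,\tilde Y_{\mathcal T})\ge\omega\,H(X_v\mid S,\tilde Y_{\mathcal T}).$$
Here $\omega=\int\min\{W_0,W_1\}>0$. The last step holds because the channel is a degraded version of $\mathrm{BEC}(\omega)$.

Summing over $v$ and using concavity of $h_2$ gives
$$Nh_2(P_b)/\omega\ge H(X_{\mathcal T}\mid S,\tilde Y_{\mathcal T})\ge NR-N(1-\kappa)C .$$
This proves Theorem 2(a). ∎

### B. Encoding of soft messages

Assume $\mu(K)\le\theta$, and fix $f,g$ with mean squared error at most $2\theta$. Each of the intervals $[0,\frac15]$, $[\frac25,\frac35]$, $[\frac45,1]$ contains a point whose conditional mean squared error is at most $10\theta$. By Markov's inequality, these points give a three-word code with error probability at most $q=1000\theta$. We use it for all ternary messages.

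**Lemma 7.** *For any bit $X$ and observation $Z$, some function of $Z$ produces a wire output $O$ with*
$$H(X\mid O)\le H(X\mid Z)+O(\theta\ln(1/\theta)).$$

*Proof.* Write $\Pr[X=1\mid Z]=\sin^2\Phi$ with $\Phi\in[0,\pi/2]$. Let $\tau$ be independent and uniform on $[0,1]$, and send $f(U)$ with $U=\Phi/\pi+\tau/2$. The density of $U$ is at most $2$, so $\mathbb E(U-g(O))^2\le4\theta$. Fix a value of $\tau$ for which this bound holds.

Let $\hat\Phi$ be $\pi(g(O)-\tau/2)$, clipped to $[\sqrt\theta,\pi/2-\sqrt\theta]$. Then $\mathbb E(\Phi-\hat\Phi)^2=O(\theta)$. The Bernoulli laws $P,\hat P$ with parameters $\sin^2\Phi$ and $\sin^2\hat\Phi$ satisfy
$$\sum_x\Big(\sqrt{P(x)}-\sqrt{\hat P(x)}\Big)^2\le(\Phi-\hat\Phi)^2,\qquad P/\hat P\le4/\theta .$$

The ratio $(t\ln t-t+1)/(\sqrt t-1)^2$ is bounded on $[0,4]$ and is at most $4\ln t$ for $t\ge4$. Hence $\mathbb E\,D(P\|\hat P)=O(\theta\ln(1/\theta))$. Finally, $H(X\mid O)\le H(X\mid Z)+\mathbb E\,D(P\|\hat P)$. ∎

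### C. Achievable rate

Every forward message in Section IV-B is now encoded by Lemma 7. We apply the lemma to the bit on that edge and the inputs of the sending node, under their ideal law. A true bit sent with the ternary code loses at most $h_2(q)$ bits of information. Thus, for some $\eta=O(qL)$ with $\eta\ge q$, every wire in the ideal forward computation has $I(X;Z\mid O)\le\eta$.

On a tree, the edge bit $X$ separates $(Z,O)$ from the target bit $X^*$ and the remaining observations $\Omega$. Therefore
$$I(X^*;Z\mid O,\Omega)\le I(X;Z\mid O)\le\eta .$$
Each wire thus raises the conditional entropy of the target by at most $\eta$.

Let $H_s$ be the entropy of a bit of $V_s$ given its ideal forward value. Then $H_\emptyset=1-C$, and
$$H_s^\pm\le H_{s\pm}\le H_s^\pm+5\eta,\tag{11}$$
where $H_s^\pm$ are the entropies after a lossless polar step. The chain rule gives $H_s^-+H_s^+=2H_s$.

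Mrs. Gerber's lemma [16] gives $H_s^-\ge h_2(2p(1-p))$, where $h_2(p)=H_s$ and $p\le1/2$. The ratio
$$\frac{h_2(2p(1-p))-h_2(p)}{h_2(p)(1-h_2(p))}$$
is continuous and positive on $(0,1/2)$, and tends to $1$ at both ends. Hence $H_s^--H_s\ge c_0H_s(1-H_s)$ for an absolute constant $c_0\in(0,1]$.

We use the potential $G(H)=\sigma^\gamma$, where $\sigma=H(1-H)$, as in [17]. We take $\gamma=1-1/L$, so that a perturbation of size $\eta$ changes $G$ by only $O(\eta)$. For $L\ge2$,
$$G''(H)=-\gamma\sigma^{\gamma-2}\Big(\frac{1-4\sigma}L+2\sigma\Big)\le-\frac{\sigma^{\gamma-2}}{2L}.$$
Within distance $c_0\sigma$ of $H$, the value of $\sigma$ at most doubles. Concavity and Taylor's theorem give
$$\tfrac12\big(G(H_s^-)+G(H_s^+)\big)\le\Big(1-\frac{c_0^2}{16L}\Big)G(H_s).$$
The perturbation in (11) changes $G$ by at most $(5\eta)^\gamma\le5e\eta$.

Take $k=\lceil16L^2/c_0^2\rceil$. For a uniform word $s$ of length $k$, we obtain
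$$\mathbb E\min\{H_s,1-H_s\}\le2\,\mathbb E\,G(H_s)=O(L\eta),\qquad\mathbb EH_s\le1-C+5k\eta .$$

Let $\mathcal G=\{s:H_s\le1/2\}$, and use maximum a posteriori hard decisions, for which $\pi_s\le H_s$. Then
$$2^{-k}|\mathcal G|\ge C-O(L^2\eta),\qquad 2^{-k}\sum_{s\in\mathcal G}\pi_s=O(L\eta).$$
Since $d=O(L^2)$, Lemma 4 gives $R\ge C-O(qL^4)$, and $P_b\le q^3\le\theta^2$ for small $\theta$. This proves Theorem 2(b). ∎

## VII. Conclusion

In the DE setting, the rate lost by the best fault decoder is determined, up to logarithmic factors, by a single use of a single wire. The relevant quantity is the three-word error probability for the erasure channel, and the mean squared error for the Gaussian channel. For the erasure channel, this gives the exact leading constant of the optimal message code length.

The constructions use punctured nodes and a schedule. They optimize the rate for a given wire and do not minimize total circuit size. The correct powers of the logarithm, and a matching converse for the binary symmetric channel, are not determined here.

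## References

[1] H. Mori and T. Wadayama, "Performance analysis based on density evolution on fault erasure belief propagation decoder," arXiv:1601.07239, 2016.

[2] L. R. Varshney, "Performance of LDPC codes under faulty iterative decoding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] E. Dupraz, D. Declercq, B. Vasić and V. Savin, "Analysis and design of finite alphabet iterative decoders robust to faulty hardware," arXiv:1410.2291, 2014.

[4] L. Chang, A. Chatterjee and L. R. Varshney, "Performance of LDPC decoders with missing connections," arXiv:1605.00317, 2016.

[5] S. H. Hassani and R. Urbanke, "Polar codes: Robustness of the successive cancellation decoder with respect to quantization," arXiv:1209.4612, 2012.

[6] A. Balatsoukas-Stimming and A. Burg, "Faulty successive cancellation decoding of polar codes for the binary erasure channel," arXiv:1505.05404, 2015.

[7] V. Jain, F. Koehler, J. Liu and E. Mossel, "Accuracy-memory tradeoffs and phase transitions in belief propagation," arXiv:1905.10031, 2019.

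[8] Z. Liu, Y. Ma and R. Tafazolli, "Reliable remote inference from unreliable components: Joint communication and computation limits," arXiv:2604.19231, 2026.

[9] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[10] M. G. Taylor, "Reliable information storage in memories designed from unreliable components," *Bell Syst. Tech. J.*, vol. 47, 1968.

[11] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[12] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263, 2019.

[13] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

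[14] A. Kavčić, X. Ma and M. Mitzenmacher, "Binary intersymbol interference channels: Gallager codes, density evolution, and code performance bounds," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[15] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[16] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[17] V. Guruswami, A. Riazanov and M. Ye, "Arıkan meets Shannon: Polar codes with near-optimal convergence to channel capacity," in *Proc. STOC*, 2020.
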